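# Optimal Data Dependent Weights for the Two Dimensional Sinusoidal Model with Gaussian Outliers at Unknown Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two dimensional (2-D) sinusoidal model with a fixed number of separated components. The errors are independent and Gaussian, and their variances may change arbitrarily from pixel to pixel within known positive bounds. Outliers are the pixels with large variance. We determine what can be achieved, asymptotically and under a bounded loss, when the array of variances is only known to belong to a given family. No smoothness, stationarity or exchangeability is assumed.

We first show that the model is locally asymptotically mixed normal under *every* joint distribution of the variances. It follows that the local maximum risk of any estimator is matched, at all variance arrays simultaneously, by a randomized, linearized weighted least squares estimator (WLSE) with data dependent weights. This gives an asymptotically exact minimax formula for every family. If the outliers occupy an unknown region and both variance levels are unknown, the Cramér–Rao bound for known variances is attainable if and only if the number of candidate regions is subexponential in the number of pixels. For families of a given exponential size we find the exact worst-case loss.

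**Key Words and Phrases:** Sinusoidal model; weighted least squares; unknown heteroscedasticity; complete class; minimax regret; entropy.

**AMS Subject Classifications:** 62F12, 62F35, 62C20, 62B10.

## 1 Introduction

The model studied here is

$$y(m,n)=\sum_{k=1}^p\left\{A_k^0\cos(m\mu_k^0+n\lambda_k^0)+B_k^0\sin(m\mu_k^0+n\lambda_k^0)\right\}+X(m,n), \tag{1}$$

for $m=1,\ldots,M$ and $n=1,\ldots,N$. The number $p$ is known, and the amplitudes and frequencies are to be estimated. The errors are independent centered Gaussian variables with unknown and unequal variances.

Kundu and Grover [12] proposed WLSEs as robust estimators for (1). In their experiments the outliers are Gaussian errors of inflated variance in the middle of the image, and a fixed weight function discounts that part. They end by asking how the weights should be chosen from the data when the outlier region is unknown, and they suggest using the residuals of a preliminary fit. Least absolute deviation estimators, studied by Roy et al. [20] and Naik and Kundu [15], need no knowledge of the region, but they also make no use of its structure.

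This raises three questions. Is anything lost by restricting attention to weighted least squares? For which families of regions can one do as well as an oracle who knows the region? How much is lost for the other families?

Estimation with one unknown variance per observation is a form of the problem of Neyman and Scott [16], and two extreme cases are well understood. At one extreme, the variance is a function of a few covariates. Carroll [6] and Robinson [19] showed that estimated weights are then as good as the true ones. At the other extreme, the variances have no structure. Bickel and Klaassen [4], Pfanzagl [17] and Strasser [23] studied bounds derived from an i.i.d. mixture model. These bounds concern permutation symmetric procedures or typical i.i.d. sequences of nuisance parameters, and they can be beaten on structured sequences [17]. More recently, Bryan et al. [5] studied when imperfect weights improve on equal weights. We know of no earlier efficiency theory for an arbitrary family of variance arrays.

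We give such a theory, for variances between known positive bounds and for a bounded loss. The contributions are as follows.

(a) Under every prior on the variance array, however dependent, the model is locally asymptotically mixed normal. Reweighting by the posterior mean precisions is efficient (Theorem 1).

(b) Randomized WLSEs of this form are an asymptotically complete class. This yields the minimax regret of every family (Theorem 2).

(c) The oracle can be matched exactly when the variance array is consistently estimable. For outlier regions with unknown variance levels, this happens exactly when there are $e^{o(MN)}$ candidate regions (Theorems 3 and 4).

(d) The worst regret among families of $e^{hMN}$ arrays is given by a formula involving only single-pixel Fisher and Shannon informations (Theorem 5).

The main step is Lemma 3, which shows that posterior correlations between pixels are weak under every prior. Decorrelation results of this type are usually obtained by adding side information and averaging over its strength; see Montanari [14] and Barbier [2]. That would change the experiment whose risk we want, so we need a bound without it. Our calculation is related to the formula for the derivative of the minimum mean square error in Guo et al. [9].

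Section 2 defines the estimators and Section 3 gives their large sample properties. Sections 4, 5 and 6 answer the three questions in turn. Section 7 concludes, and the proofs are in two appendices.

## 2 Weighted Least Squares with Data Dependent Weights

Write $t=(m,n)$ for a pixel, $\Omega$ for the set of pixels, and $\nu=MN$. Let $\theta\in\mathbb R^{4p}$ list the vectors $(A_k,B_k,\mu_k,\lambda_k)$, and write (1) as $y=f(\theta^0)+X$. The Euclidean norm is denoted by $|\cdot|$.

**Assumption 1:** For a known $0<\gamma<1/(p+1)$, the parameter $\theta^0$ lies in the set $\Theta$ defined by
$$\gamma\le |A_k|,|B_k|\le 1/\gamma,\qquad \gamma\le\mu_k,\lambda_k\le\pi-\gamma,\qquad \mu_{k+1}-\mu_k\ge\gamma .$$

**Assumption 2:** The $X_t$ are independent $N(0,1/\tau_t)$ variables. The array $\tau$, called the *pattern*, belongs to $\mathcal T=[a,b]^\Omega$, where $0<a<b<\infty$ are known.

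Let $D$ be the diagonal matrix made of $p$ copies of $\nu^{1/2}\operatorname{diag}(1,1,M,N)$. Let $V=V(\theta)=(\partial f/\partial\theta)D^{-1}$, with rows $V_t^\top$. If $\tau$ is known, the best weights are the $\tau_t$, and the normalized Cramér–Rao bound is the inverse of
$$I_\tau(\theta)=\sum_t\tau_tV_tV_t^\top .$$

Let $\phi_\tau$ be the density of $X$. For a prior $Q$ on $\mathcal T$, put $\phi_Q=\int\phi_\tau\,Q(d\tau)$ and

$$w_t(x)=\frac{\int\tau_t\,\phi_\tau(x)\,Q(d\tau)}{\phi_Q(x)}\in[a,b]. \tag{2}$$

These weights depend on $x$ only through the absolute values of its entries.

**Algorithm:** Let $q=\lceil\log\nu\rceil$.

Step 1: Compute the least squares estimator $\widetilde\theta$ over $\Theta$. Draw $U$ uniformly from $\{1,\ldots,q\}^{4p}$. Round $D\widetilde\theta$ down, coordinatewise, to the lattice $U+q\mathbb Z^{4p}$, and call the result $D\theta^\circ$.

Step 2: Put $x=y-f(\theta^\circ)$, $V=V(\theta^\circ)$ and $u_0=(V^\top V)^{-1}V^\top x$.

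Step 3: For $j=0,\ldots,q-1$, compute
$$u_{j+1}=\arg\min_u\sum_t w_t(x-Vu_j)\,(x_t-V_t^\top u)^2 .$$
Return $\widehat\theta_Q=\theta^\circ+D^{-1}u_q$.

Thus $\widehat\theta_Q$ is a WLSE for the model linearized at $\theta^\circ$. The rounding is Le Cam's device [13], and Step 3 is the EM iteration [8] for $\phi_Q$.

We also allow $Q$ to be drawn at random, after Step 1, from a finite list of priors. The list and its probabilities may depend on $\theta^\circ$. Any estimator obtained in this way is called an *adaptive WLSE*.

## 3 Large Sample Properties under an Arbitrary Prior

**Assumption 3:** The loss is $\ell(u)=l(|u|)$, where $l:[0,\infty)\to[0,1]$ is continuous, nondecreasing and not constant.

Truncated squared error is an example. For a possibly randomized estimator $T$ and a positive definite matrix $I$, define
$$R(T;\theta,\tau)=E_{\theta,\tau}\,\ell(D(T-\theta)),\qquad \Phi(I)=E\,\ell(I^{-1/2}Z),$$
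where $Z$ is standard normal in $\mathbb R^{4p}$. The oracle's asymptotic risk is $\Phi(I_\tau(\theta))$.

Limits are taken as $\min(M,N)\to\infty$. Parameters, priors, families and estimators may vary arbitrarily with $(M,N)$, so the error terms are uniform in them. The letters $K$ and $\kappa$ denote positive constants that depend only on $a,b,p,\gamma,\ell$ and may change from line to line.

When $\tau$ is drawn from $Q$, put

$$s_t=w_t(X)X_t,\qquad S=\sum_ts_tV_t,\qquad J=J_Q(\theta)=\sum_ts_t^2V_tV_t^\top. \tag{3}$$

**Theorem 1:** Let Assumptions 1–3 hold, let $\tau$ be drawn from any prior $Q$ on $\mathcal T$, and evaluate (3) at $\theta^0$.

(a) For each fixed $u$, the log-likelihood ratio of $\theta^0+D^{-1}u$ against $\theta^0$ is
$$u^\top S-\tfrac12u^\top Ju+o_P(1).$$
The eigenvalues of $J$ lie in $[\kappa,K]$ with probability tending to one. Given the absolute errors $|X_t|$, the law of $J^{-1/2}S$ converges weakly, in probability, to the standard normal law.

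(b) For every bounded continuous $g$, with $Z$ independent of $J$,
$$Eg\big(D(\widehat\theta_Q-\theta^0)\big)-Eg(J^{-1/2}Z)\to0 .$$
In particular, $\int R(\widehat\theta_Q;\theta^0,\tau)\,Q(d\tau)=E\Phi(J)+o(1)$.

(c) Every estimator $T$ satisfies
$$\sup_{|u|\le\log\nu}\int R(T;\theta^0+D^{-1}u,\tau)\,Q(d\tau)\ge E\Phi(J)-o(1).$$

**Proof:** Given in Appendix A. ∎

The matrix $J$ need not converge, and it may remain random in the limit.

## 4 Optimality among All Estimators

In the remaining theorems the pattern is deterministic, and priors serve only to construct weights and bounds. The *minimax regret* of a nonempty family $\mathcal S\subset\mathcal T$ is
$$\rho(\mathcal S)=\inf_T\ \sup_{\theta\in\Theta,\ \tau\in\mathcal S}\big\{R(T;\theta,\tau)-\Phi(I_\tau(\theta))\big\}.$$

**Theorem 2:** Let Assumptions 1–3 hold.

(a) For every estimator $T$ there is an adaptive WLSE $\widehat\theta$ such that, uniformly over $\theta\in\Theta$ and all $\tau\in\mathcal T$,
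$$R(\widehat\theta;\theta,\tau)\le\sup_{|u|\le\log^2\nu}R(T;\theta+D^{-1}u,\tau)+o(1).$$

(b) For every family $\mathcal S$,

$$\rho(\mathcal S)=\sup_{\theta\in\Theta}\ \sup_Q\ E\big\{\Phi(J_Q(\theta))-\Phi(I_\tau(\theta))\big\}+o(1), \tag{4}$$

where $Q$ ranges over the finitely supported priors on $\mathcal S$. An adaptive WLSE attains this regret up to $o(1)$.

**Proof:** Given in Appendix A. ∎

The supremum over $u$ in (a) is the usual safeguard against superefficiency in $\theta$. The pattern is the same on both sides of the inequality. So whatever a least absolute deviation fit, an M-estimator or an outlier segmentation procedure achieves in this model, weighted least squares achieves at every pattern at once.

## 5 When the Oracle Can Be Matched

We begin with a sufficient condition that uses a single explicit prior.

**Theorem 3:** Let Assumptions 1 and 2 hold with true pattern $\tau^0$. Suppose that, for some $\delta_\nu\to0$,
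$$Q\{\tau:|\tau-\tau^0|^2\le\delta_\nu\nu\}\ge e^{-\delta_\nu\nu}.$$
Then $I_{\tau^0}(\theta^0)^{1/2}D(\widehat\theta_Q-\theta^0)$ converges in law to a standard normal vector.

**Proof:** Given in Appendix B. ∎

**Example:** For each $j\ge0$ with $2^j\le\min(M,N)$, tile the image by squares of side $2^j$, truncated at the edges. Give each square an independent precision, uniform on $j+2$ equally spaced points from $a$ to $b$. Let $Q$ be the average of these priors over $j$. For each $j$ the posterior factorizes over the squares, so all the weights (2) cost $O(\nu\log\nu)$ operations.

Suppose that $\tau^0$ is constant on a region and on its complement, and that $o(\nu)$ pairs of adjacent pixels straddle the boundary. For fixed $j$, the best approximating pattern has squared error at most $K\nu/(j+1)^2+o(\nu)$. Its prior mass is at least $(j+2)^{-4\nu/4^j}/(1+\log_2\nu)$. Letting $j$ grow slowly verifies the hypothesis of Theorem 3. This one estimator therefore attains the oracle bound for all such regions, including the central block used in [12].

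For the converse, let
$$e(\mathcal S)=\inf_{\widehat\tau}\ \sup_{\tau\in\mathcal S}\ \nu^{-1}E_\tau|\widehat\tau(X)-\tau|^2$$
be the minimax error for estimating the pattern from pure noise. For a nonempty collection $\mathcal C$ of subsets of $\Omega$, let $\mathcal S(\mathcal C)$ consist of the patterns equal to $\beta$ on some region in $\mathcal C$ and to $\alpha$ elsewhere, with $a\le\beta\le\alpha\le b$.

**Theorem 4:** Let Assumptions 1–3 hold.

(a) For every family, $\kappa\,e(\mathcal S)-o(1)\le\rho(\mathcal S)\le K\,e(\mathcal S)+o(1)$.

(b) Suppose that $\mathcal S$ is star-shaped, for example convex. Let $\mathcal N(\delta)$ be the largest number of its members at mutual distances greater than $\delta\sqrt\nu$. Then $\rho(\mathcal S)\to0$ if and only if $\log\mathcal N(\delta)=o(\nu)$ for every $\delta>0$.

(c) For every collection of regions, with $h=\nu^{-1}\log|\mathcal C|$,
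$$\frac{\kappa h}{1+\log(1/h)}-o(1)\le\rho(\mathcal S(\mathcal C))\le Kh+o(1),$$
where the fraction is zero at $h=0$. Hence the oracle can be matched if and only if $\log|\mathcal C|=o(MN)$.

**Proof:** Given in Appendix B. ∎

By Sauer's lemma [21], the last condition says that the Vapnik–Chervonenkis dimension of $\mathcal C$ is $o(MN)$. The criterion does not involve the size, shape or connectedness of the regions. Part (a) is a quantitative counterpart of Klaassen's theorem [11], which links efficient estimation from i.i.d. data to consistent estimation of the influence function.

## 6 Exponentially Many Patterns

Consider a single pixel whose precision $\tau$ has law $G$ on $[a,b]$, and let $X$ be its error. Define
$$\bar\tau(G)=E\tau,\qquad i(G)=E\{X\,E(\tau\mid X)\}^2,\qquad c(G)=E\log\frac{\phi_\tau(X)}{\phi_G(X)} .$$
Here $\phi_G$ is the mixture density, $i(G)$ is its Fisher information for location, and $c(G)$ is the mutual information between $\tau$ and $X$.

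Fix a nonempty closed set $\mathcal A\subset[a,b]$ of possible precisions. For $h\ge0$ put

$$\Psi(h,\theta)=\sup\Big\{\Phi\Big(\sum_ti(G_t)V_tV_t^\top\Big)-\Phi\Big(\sum_t\bar\tau(G_t)V_tV_t^\top\Big):\ \sum_tc(G_t)\le h\nu\Big\}, \tag{5}$$

where the $G_t$ are laws on $\mathcal A$.

**Theorem 5:** Let Assumptions 1–3 hold.

(a) Let $\mathcal S\subset\mathcal A^\Omega$ be countable, with code lengths $L(\tau)$ such that $\sum_{\tau\in\mathcal S}e^{-L(\tau)}\le1$. There is an adaptive WLSE for which, uniformly over $\theta\in\Theta$ and $\tau\in\mathcal S$,
$$R(\widehat\theta;\theta,\tau)\le\Phi(I_\tau(\theta))+\Psi(L(\tau)/\nu,\theta)+o(1).$$

(b) For every fixed $h>0$,
$$\sup\big\{\rho(\mathcal S):\ \mathcal S\subset\mathcal A^\Omega,\ |\mathcal S|\le e^{h\nu}\big\}=\sup_{\theta\in\Theta}\Psi(h,\theta)+o(1).$$

**Proof:** Given in Appendix B. ∎

Now take $\mathcal A=\{a,b\}$, so that both variance levels are known. Let $C=\max_Gc(G)<\log2$ be the Shannon capacity of the channel from $\tau$ to $X$. The constraint in (5) is void for $h\ge C$. Thus some family of at most $e^{C\nu}$ regions is asymptotically as hard as the family of all $2^\nu$ regions. The same number governs the easiest families.

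**Corollary:** Under Assumptions 1–3, families $\mathcal S\subset\{a,b\}^\Omega$ with $|\mathcal S|\ge e^{h\nu}$ and $\rho(\mathcal S)\to0$ exist if $h<C$. They do not exist if $h>C$.

**Proof:** For $h<C$, the channel coding theorem [7] gives at least $e^{h\nu}$ patterns that can be identified from $X$ with maximal error probability tending to zero. Theorem 4(a) then applies.

Conversely, suppose that $\rho(\mathcal S)\to0$, and let $\tau$ be uniform on $\mathcal S$. By Theorem 4(a), its entries can be guessed from $X$ with average error probability $o(1)$. Its conditional entropy given $X$ is therefore $o(\nu)$. Its mutual information with $X$ is at most $C\nu$, so $\log|\mathcal S|\le C\nu+o(\nu)$. ∎

So the necessity in Theorem 4(c) depends on the variance levels being unknown.

## 7 Conclusions

For Gaussian outliers of bounded variance, weighted least squares with data dependent weights is asymptotically as good as any method. When the variance levels are unknown, not knowing the outlier region costs nothing exactly when the number of candidates is subexponential. Formula (4) gives the cost for any family, and (5) gives the worst cost for a family of a given size.

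The priors in Theorems 2 and 5 come from a separation argument, and we give no efficient way to find them or to compute their weights. The prior in Section 5 is explicit and cheap to use. The results do not cover asymmetric outliers or unbounded variances.

## Appendix A

The lemmas remain valid with $\gamma/2$ in place of $\gamma$, so they also apply at the rounded points $\theta^\circ$.

**Lemma 1:** For $\theta\in\Theta$, $|u|\le\sqrt\nu$ and large $M,N$:

(i) $1/\nu\le|V_t|^2\le K/\nu$, and the eigenvalues of $V^\top V$ lie in $[\kappa,K]$.

(ii) $|f_t(\theta+D^{-1}u)-f_t(\theta)-V_t^\top u|\le K|u|^2/\nu$ and $|V_t(\theta+D^{-1}u)-V_t(\theta)|\le K|u|/\nu$.

(iii) $|D(\widetilde\theta-\theta^0)|\le K\sqrt{\log\nu}$ with probability tending to one, uniformly in $\theta^0$ and $\tau$.

**Proof:** The $k$-th block of $\sqrt\nu\,V_t$ is the real part of
$$\Big(1,\,-\mathrm i,\ \tfrac mM(B_k+\mathrm iA_k),\ \tfrac nN(B_k+\mathrm iA_k)\Big)e^{\mathrm i(m\mu_k+n\lambda_k)} .$$
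This gives the bounds on $|V_t|$, and differentiation gives (ii).

The sums $\mu_k+\mu_l$, and the differences with $k\ne l$, stay away from $2\pi\mathbb Z$. By summation by parts, $V^\top V$ is therefore within $o(1)$ of a block diagonal matrix. Its $k$-th block has the quadratic form
$$\tfrac12\int_{[0,1]^2}\big|u_1-\mathrm iu_2+(u_3x_1+u_4x_2)(B_k+\mathrm iA_k)\big|^2dx .$$
This form is positive definite, uniformly on $\Theta$ by compactness. Hence (i) holds.

For (iii), put $z=f(\widetilde\theta)-f(\theta^0)$, so that $|z|^2\le2X^\top z$. The set $f(\Theta)-f(\theta^0)$ has a $1/\nu$-net with at most $\nu^K$ points. With probability tending to one, $|X|\le\nu$ and $|X^\top z'|\le K|z'|\sqrt{\log\nu}$ at every net point $z'$. On this event $|z|\le K\sqrt{\log\nu}$.

It remains to convert this into a bound on the parameters. Let $\theta,\theta'\in\Theta$ be sequences with $|f(\theta')-f(\theta)|^2=o(\nu)$. Take inner products with the $k$-th exponential of $\theta$. The bound for geometric sums shows that some frequency pair of $\theta'$ is within $(K/M,K/N)$ of $(\mu_k,\lambda_k)$. The ordering forces it to be the $k$-th pair.

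Along a subsequence, the amplitudes converge, and $M(\mu_k'-\mu_k)$ and $N(\lambda_k'-\lambda_k)$ converge to some $\alpha_k$ and $\beta_k$. The limits satisfy
$$\sum_k\int_{[0,1]^2}\big|(A_k'-\mathrm iB_k')e^{\mathrm i(\alpha_kx_1+\beta_kx_2)}-(A_k-\mathrm iB_k)\big|^2dx=0 .$$
Thus $u=D(\theta'-\theta)$ is $o(\sqrt\nu)$. Now (i) and (ii) give $|f(\theta')-f(\theta)|\ge\kappa|u|$, which proves (iii). ∎

**Lemma 2:** On symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$, the function $\Phi$ is Lipschitz. On the same set, $I'\preceq I$ implies $\Phi(I')-\Phi(I)\ge\kappa\operatorname{tr}(I-I')$.

**Proof:** The derivative of $\Phi$ at $I$ in the direction $H$ is $-\frac12\operatorname{Cov}(\ell(\xi),\xi^\top H\xi)$, where $\xi\sim N(0,I^{-1})$. In an eigenbasis of $I$, symmetry reduces it to $-\frac12\sum_jH_{jj}\operatorname{Cov}(\ell(\xi),\xi_j^2)$. Each covariance is positive, because $E(\ell(\xi)\mid\xi_j^2)$ is nondecreasing and not constant. By compactness, the covariances are bounded above and away from zero. Integrate along segments. ∎

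We have
$$a^2\sum_tX_t^2V_tV_t^\top\preceq J\preceq b^2\sum_tX_t^2V_tV_t^\top,\qquad \sum_t(X_t^2-1/\tau_t)V_tV_t^\top=O_P(\nu^{-1/2}).$$
So the eigenvalues of $J$ lie in $[\kappa,K]$ with probability tending to one.

Call a change of $\theta$ by $D^{-1}u$, with $|u|=O(\log\nu)$, a *small move*. By Lemmas 1 and 2, a small move changes $\Phi(I_\tau)$, $E\Phi(J)$ and $\Psi$ by $o(1)$. By the form of $\Theta$, a small move takes any of its points to an *inner point* $\theta$, meaning that $\theta+D^{-1}u\in\Theta$ for all $|u|\le\log\nu$.

For $\tau$ drawn from $Q$, put
$$\psi_t=\tau_tX_t,\qquad r=\psi-s,\qquad \Sigma=\operatorname{Cov}(\psi\mid X).$$
Note that $s=E(\psi\mid X)$.

**Lemma 3:** For every prior, $E\operatorname{tr}\Sigma^2\le K\nu^{3/2}$. In particular, the operator norm satisfies $\|\Sigma\|=o_P(\nu)$.

**Proof:** Regard $r$ as a function of $(\tau,x)$, and write $\partial_j=\partial/\partial x_j$. Differentiating (2) gives $\partial_jw_t=-x_j\operatorname{Cov}(\tau_t,\tau_j\mid X=x)$. Hence
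$$\partial_jr_t=(\tau_t-w_t)1_{\{j=t\}}+\Sigma_{tj}.$$
For $F=|r|^2$ it follows that
$$\sum_j\psi_j\partial_jF=2\sum_j\tau_jr_j^2+2\psi^\top\Sigma r\ \ge\ 2\psi^\top\Sigma r .$$
Since $E(r\psi^\top\mid X)=\Sigma$, the right side has expectation $2E\operatorname{tr}\Sigma^2$.

Now condition on $\tau$ instead. All the functions involved have polynomial growth, so Gaussian integration by parts gives $E(\psi_j\partial_jF)=E\{F(\psi_j^2-\tau_j)\}$. Given $\tau$, the variables $\psi_j^2-\tau_j$ are independent and centered, with variances $2\tau_j^2$. Also $F\le b^2|X|^2$. Therefore
$$2E\operatorname{tr}\Sigma^2\le E\Big\{F\sum_j(\psi_j^2-\tau_j)\Big\}\le(EF^2)^{1/2}(2b^2\nu)^{1/2}\le K\nu^{3/2}. \qquad ∎$$

**Lemma 4:** If $z$ is a deterministic array with $\max_t|z_t|=O(\nu^{-1/2})$, then
$$\log\frac{\phi_Q(X-z)}{\phi_Q(X)}=\sum_tz_ts_t-\frac12\sum_tz_t^2s_t^2+o_P(1).$$

**Proof:** The ratio equals $E(\Lambda\mid X)$, where $\Lambda=\exp(\sum z_t\psi_t-\frac12\sum z_t^2\tau_t)$. Put $\Lambda'=\prod_t(1+z_t\psi_t)$. Given $\tau$, both $\Lambda\Lambda'$ and $\Lambda'^2$ have mean $\prod_t(1+z_t^2\tau_t)$. Thus
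$$E\{(\Lambda-\Lambda')^2\mid\tau\}=\exp\Big(\sum_tz_t^2\tau_t\Big)-\prod_t(1+z_t^2\tau_t)=O(1/\nu),$$
and we may replace $\Lambda$ by $\Lambda'$.

The signs $\varepsilon_t$ of the errors are independent and uniform, and they are independent of $\tau$ and of the absolute errors. The posterior depends only on the absolute errors. Fix these, and denote posterior averages by $\langle\cdot\rangle$. We may assume that $|X|^2\le2\nu/a$ and $\max|X_t|\le\log\nu$, since this event has probability tending to one.

Put $\alpha_t=z_t\tau_t|X_t|$ and $\bar\alpha=\langle\alpha\rangle$. Uniformly over $\tau\in\mathcal T$, we have $|\alpha|=O(1)$ and $\max|\alpha_t|=o(1)$. For any two such arrays,
$$E_\varepsilon\prod_t(1+\varepsilon_t\alpha_t)(1+\varepsilon_t\beta_t)=\prod_t(1+\alpha_t\beta_t)=e^{\alpha^\top\beta}+o(1).$$
If $\alpha'$ is an independent posterior copy of $\alpha$, this gives

$$E_\varepsilon\Big\{\langle\Lambda'\rangle-\prod_t(1+\varepsilon_t\bar\alpha_t)\Big\}^2=\langle e^{\alpha^\top\alpha'}\rangle-2\langle e^{\alpha^\top\bar\alpha}\rangle+e^{|\bar\alpha|^2}+o(1). \tag{6}$$

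Uniformly over $|\beta|=O(1)$,
$$\big\langle\{(\alpha-\bar\alpha)^\top\beta\}^2\big\rangle=O(\|\Sigma\|/\nu),$$
which is $o_P(1)$ by Lemma 3. Apply this with $\beta=\alpha'$ and with $\beta=\bar\alpha$. It shows that $\alpha^\top\alpha'$ and $\alpha^\top\bar\alpha$ are both close to $|\bar\alpha|^2$ in posterior mean square. They are also bounded, so (6) is $o_P(1)$.

The ratio is therefore $\prod_t(1+z_ts_t)+o_P(1)$. The logarithm of this product has the stated expansion. That expansion is $O_P(1)$, because the signs make the $s_t$ orthogonal. The result follows. ∎

Write $\widehat u(x)$ for the vector $u_q$ that Steps 2 and 3 produce from an array $x$, for given $Q$ and $V$. By construction, $\widehat u(x+Vu)=\widehat u(x)+u$.

**Lemma 5:** Let the errors follow any pattern or mixture of patterns, not necessarily $Q$. Put $H(u)=\log\{\phi_Q(X-Vu)/\phi_Q(X)\}$. Suppose that, for every fixed $u$,
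$$H(u)=u^\top S_*-\tfrac12u^\top J_*u+o_P(1).$$
Here $S_*=O_P(1)$, and $J_*\succeq0$ has eigenvalues in $[\kappa,K]$ with probability tending to one. Then $\widehat u(X)=J_*^{-1}S_*+o_P(1)$.

**Proof:** For large $K$, the function $H(u)+K|u|^2$ is the logarithm of an average of log-convex functions, so it is convex. Thus
$$H(u)-u^\top S_*+\tfrac12u^\top J_*u+K|u|^2$$
is convex and tends pointwise in probability to $K|u|^2$. For convex functions, such convergence is uniform in probability on compact sets [18]. The gradients converge in the same sense, because directional derivatives lie between difference quotients. So both $H$ and $\nabla H$ are approximated uniformly on compact sets.

Put $W=\operatorname{diag}\{w_t(X-Vu_j)\}$, so that $\nabla H(u_j)=V^\top W(X-Vu_j)$. Jensen's inequality for the posterior at $X-Vu_j$ gives
$$H(u_j+v)-H(u_j)\ge v^\top\nabla H(u_j)-\tfrac12v^\top V^\top WVv .$$
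Step 3 maximizes the right side. Consequently $H(u_{j+1})-H(u_j)\ge\kappa|\nabla H(u_j)|^2$, and $H\ge H(u_j)$ on the segment from $u_j$ to $u_{j+1}$.

Since $u_0=O_P(1)$, we can choose a fixed ball such that, with probability as close to one as desired, it contains $u_0$ and $H<H(u_0)$ on its boundary. The iterates then never leave the ball, and the total increase of $H$ is $O_P(1)$. Hence some $j<q$ has $|\nabla H(u_j)|^2=O_P(1/q)$.

This iterate is $J_*^{-1}S_*+o_P(1)$, so $H(u_j)$ is within $o_P(1)$ of the maximum of the approximating quadratic. By monotonicity the same holds for $H(u_q)$, and the conclusion follows. ∎

**Lemma 6:** Let $\theta^*$ be obtained by applying the rounding of Step 1 to $\theta^0$. For any adaptive WLSE, the law of $D(\widehat\theta-\theta^0)$ is within $o(1)$ in total variation of the law of $\widehat u(X)$. The latter is computed with $V(\theta^*)$ and with a prior drawn from the list attached to $\theta^*$.

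**Proof:** By Lemma 1(iii) and the uniformity of $U$, we have $P(\theta^\circ\ne\theta^*)\to0$. So we may run the algorithm from $\theta^*$, which is independent of $X$ and is a small move away from $\theta^0$. By Lemma 1(ii),
$$y-f(\theta^*)=V(\theta^*)D(\theta^0-\theta^*)+X+\zeta,\qquad |\zeta|\le K\log^2\nu/\sqrt\nu,$$
where $\zeta$ is independent of $X$. The normalized error is then $\widehat u(X+\zeta)$. Given $U$ and $\tau$, the laws of $X+\zeta$ and $X$ are within $\sqrt b\,|\zeta|$ in total variation. ∎

**Proof of Theorem 1:** (a) Apply Lemma 4 to $z=f(\theta^0+D^{-1}u)-f(\theta^0)$. We have $z_t=V_t^\top u+O(1/\nu)$, and the $s_t$ are orthogonal, so the remainders contribute $o_P(1)$. Given the absolute errors, $S=\sum_t\varepsilon_t|s_t|V_t$ is a sum of independent centered vectors with total covariance $J$. Its largest term is $o_P(1)$, so Lindeberg's theorem applies.

(b) Lemma 4 with $z=Vu$ verifies the hypothesis of Lemma 5. Thus, at any linearization point,

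$$Eg(\widehat u(X))-Eg(J^{-1/2}Z)\to0. \tag{7}$$

A small move changes $J$ by $o_P(1)$, so Lemma 6 completes the proof.

(c) Let $\Lambda(u)$ be the likelihood ratio in (a), and put $\Lambda_*(u)=\exp(u^\top S-\frac12u^\top Ju)$. Averaging over the signs gives

$$E_\varepsilon\Lambda_*(u)=e^{-u^\top Ju/2}\prod_t\cosh(s_tV_t^\top u). \tag{8}$$

This is at most one and tends to one in probability. For fixed $u$, both $E\Lambda(u)^2\le e^{b|z|^2}$ and $E\Lambda_*(u)^2\le Ee^{u^\top Ju}$ are bounded for large $\nu$. Hence $E|\Lambda(u)-\Lambda_*(u)|\to0$. This expectation never exceeds two.

Fix $\eta>0$, let $\omega$ be the law $N(0,\eta^{-1}\mathrm{Id})$, and put $T'=D(T-\theta^0)$. By dominated convergence, the supremum in (c) is at least
$$E\int\Lambda_*(u)\,\ell(T'-u)\,\omega(du)-o(1).$$
The measure $\Lambda_*(u)\omega(du)$ is proportional to a Gaussian law with precision $J+\eta\,\mathrm{Id}$. By Anderson's inequality [1], shifting a centered Gaussian vector cannot decrease the expectation of $\ell$. So the integral is at least $\Phi(J+\eta\,\mathrm{Id})\int\Lambda_*\,d\omega$.

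Since $J$ does not depend on the signs, (8) gives the lower bound $E\Phi(J+\eta\,\mathrm{Id})-o(1)$. Let $\eta\downarrow0$ and use Lemma 2. ∎

The next lemma is a form of the minimax theorem.

**Lemma 7:** Let $g$ be bounded on $\mathcal S$. Let $\{F_Q\}$ be a uniformly equicontinuous family of functions on $\mathcal S$, indexed by the finitely supported priors on $\mathcal S$. Suppose that $\int F_Q\,dQ\le\int g\,dQ$ for every such $Q$. Then, for each $\epsilon>0$, some finite convex combination of the $F_Q$ is at most $g+3\epsilon$ on $\mathcal S$.

**Proof:** Cut $\mathcal S$ into finitely many pieces on which every $F_Q$ varies by less than $\epsilon$. In the $j$-th piece choose $\tau^j$ at which $g$ is within $\epsilon$ of its infimum over that piece.

It suffices to show that the convex hull of the vectors $(F_Q(\tau^j)-g(\tau^j))_j$ meets the open set where all coordinates are below $\epsilon$. If it did not, separation would give a prior $Q'$ on the $\tau^j$ with $\int(F_Q-g)\,dQ'\ge\epsilon$ for all $Q$. Taking $Q=Q'$ gives a contradiction. ∎

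**Proof of Theorem 2:** At a rounded point $\theta^\circ$, put $F_Q(\tau)=E_\tau\ell(\widehat u(X))$. For fixed $\nu$ these functions are uniformly equicontinuous, because $\tau\mapsto\phi_\tau$ is continuous in total variation. By (7), $\int F_Q\,dQ=E\Phi(J_Q(\theta^\circ))+o(1)$, uniformly in $Q$ and $\theta^\circ$.

Suppose that a bounded function $g$ satisfies

$$E\Phi(J_Q(\theta^\circ))\le\int g(\theta^\circ,\tau)\,Q(d\tau)+o(1), \tag{9}$$

uniformly over $\theta^\circ$ and finitely supported $Q$ on $\mathcal S$. Attach to each $\theta^\circ$ the list of priors given by Lemma 7 with $\epsilon=1/\nu$. By Lemma 6, the resulting adaptive WLSE satisfies

$$R(\widehat\theta;\theta,\tau)\le\max_{|D(\theta^\circ-\theta)|\le K\log\nu}g(\theta^\circ,\tau)+o(1), \tag{10}$$

uniformly over $\theta\in\Theta$ and $\tau\in\mathcal S$.

For (a), take $\mathcal S=\mathcal T$ and $g(\theta^\circ,\tau)=\sup_{|u|\le\log\nu}R(T;\theta^\circ+D^{-1}u,\tau)$. Then (9) follows from Theorem 1(c), and (10) gives the claim.

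For (b), let $\rho^*$ be the double supremum in (4). The function $g=\Phi(I_\tau(\theta^\circ))+\rho^*$ satisfies (9), so an adaptive WLSE has regret at most $\rho^*+o(1)$. Conversely, choose $(\theta,Q)$ within $o(1)$ of the supremum, and move $\theta$ to an inner point. Theorem 1(c) shows that every estimator has regret at least $\rho^*-o(1)$. ∎

## Appendix B

**Proof of Theorem 3:** We first prove that the posterior concentrates, by Schwartz's testing argument [22]. Put $d_t=e^{-1/(2\tau_t)}$ and $d_t^0=e^{-1/(2\tau^0_t)}$. Under $\tau$, the bounded variable
$$Y_t=\cos(\sqrt2X_t)-2d_t^0\cos X_t+(d_t^0)^2$$
has mean $(d_t-d_t^0)^2\ge\kappa_0(\tau_t-\tau_t^0)^2$, for a constant $\kappa_0>0$.

Fix $\epsilon>0$, and let $\mathcal F=\{\tau:|\tau-\tau^0|^2\ge\epsilon\nu\}$ and $\mathcal E=\{\sum Y_t\le\kappa_0\epsilon\nu/2\}$. By Hoeffding's inequality, $\mathcal E$ has probability tending to one under $\tau^0$, and probability at most $e^{-\kappa\epsilon^2\nu}$ under each $\tau\in\mathcal F$. Hence
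$$E_{\tau^0}\Big\{1_{\mathcal E}\int_{\mathcal F}\frac{\phi_\tau(X)}{\phi_{\tau^0}(X)}\,Q(d\tau)\Big\}\le e^{-\kappa\epsilon^2\nu}.$$
On the other hand, $|\log(\phi_\tau/\phi_{\tau^0})(X)|\le K\sum_t|\tau_t-\tau_t^0|(1+X_t^2)$. The hypothesis and the Cauchy–Schwarz inequality then give $\phi_Q(X)/\phi_{\tau^0}(X)\ge e^{-o_P(\nu)}$. So the posterior mass of $\mathcal F$ tends to zero in probability. As $\epsilon$ is arbitrary, $E|w(X)-\tau^0|^2=o(\nu)$.

We next use symmetry and contiguity, as in adaptive estimation [3]. Put $\Delta(x)=\sum_t(w_t(x)-\tau_t^0)x_tV_t$. The signs make its terms orthogonal, so
$$E|\Delta(X)|^2\le\frac K\nu\sum_tE\{X_t^2(w_t-\tau_t^0)^2\}\to0 .$$
The likelihood ratio of $X-Vu$ against $X$ has second moment $\exp(u^\top I_{\tau^0}u)$. Therefore $E|\Delta(X-Vu)|\to0$, uniformly for bounded $u$.

Let $S_*=\sum_t\tau_t^0X_tV_t$, which has the law $N(0,I_{\tau^0})$. The function $H$ of Lemma 5 satisfies
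$$\nabla H(u)=S_*-I_{\tau^0}u+\Delta(X-Vu).$$
Integration along a segment verifies the hypothesis of Lemma 5 with $J_*=I_{\tau^0}$. Lemmas 5 and 6 finish the proof. ∎

Theorem 5 is proved before Theorem 4. It needs two more lemmas.

**Lemma 8:** For a single pixel with $\tau\sim G$, the three quantities
$$\operatorname{Var}\tau,\qquad E\operatorname{Var}(\tau\mid X),\qquad E\{X^2\operatorname{Var}(\tau\mid X)\}=\bar\tau(G)-i(G)$$
are within constant factors of each other. Moreover, $\kappa\operatorname{Var}\tau\le c(G)\le K$ and $a\le i(G)\le b$.

**Proof:** The identity follows from $E\tau^2X^2=E\tau$. For $k=0,2$,
$$E\{X^k\operatorname{Var}(\tau\mid X)\}=\int x^k\min_v\int(\tau-v)^2\phi_\tau(x)\,G(d\tau)\,dx .$$
This lies between $\operatorname{Var}\tau\int x^k\min_\tau\phi_\tau(x)\,dx$ and $\operatorname{Var}\tau\int x^k\max_\tau\phi_\tau(x)\,dx$.

Pinsker's inequality gives $c(G)\ge2\operatorname{Var}P(|X|\le1\mid\tau)\ge\kappa\operatorname{Var}\tau$. The upper bound on $c(G)$ follows from convexity and the Kullback–Leibler bound

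$$\mathrm{KL}(\phi_\tau\,\|\,\phi_{\tau'})\le K|\tau-\tau'|^2, \tag{11}$$

which also holds for arrays. Finally, $a\le1/EX^2\le i(G)\le\bar\tau(G)\le b$. ∎

Number the pixels $1,\ldots,\nu$. For $\tau$ drawn from $Q$, let $G_t$ be the conditional law of $\tau_t$ given $X_1,\ldots,X_{t-1}$. The conditional density of $X_t$ given these variables is then $\phi_{G_t}$.

**Lemma 9:** Let $\chi_t$ be functions on $[a,b]$, determined by $X_1,\ldots,X_{t-1}$, whose absolute values and Lipschitz constants are at most $K$. Then
$$E\Big|\sum_t\Big\{\chi_t(\tau_t)-\int\chi_t\,dG_t\Big\}\Big|=o(\nu).$$

**Proof:** Bernstein polynomials in $1/\tau$ of a fixed degree approximate all the $\chi_t$ uniformly within any given $\epsilon$. So it suffices to treat $\chi_t(\tau)=\beta_t\tau^{-k}$, where $\beta_t$ is bounded and determined by the earlier errors.

Put $Y_t=\beta_tX_t^{2k}/(2k-1)!!$. Its conditional mean given $\tau$ and the earlier errors is $\chi_t(\tau_t)$. Its conditional mean given the earlier errors alone is $\int\chi_t\,dG_t$. Thus $\sum\{Y_t-\chi_t(\tau_t)\}$ and $\sum\{Y_t-\int\chi_t\,dG_t\}$ are martingales, for two different filtrations. Both have second moment $O(\nu)$. Subtract one from the other. ∎

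**Proof of Theorem 5:** The function $\Psi$ is nondecreasing in $h$, and $\Psi(0,\theta)=0$ by Lemma 8. We claim that

$$\Psi(h+\epsilon,\theta)\le\Psi(h,\theta)+K(\epsilon+\nu^{-1/2}). \tag{12}$$

Take laws $G_t$ that are admissible in (5) for $h+\epsilon$. Choose a set $B$ of pixels such that $\sum_{t\notin B}c(G_t)\le h\nu$ and $\sum_{t\in B}c(G_t)\le\epsilon\nu+K$. For $t\in B$, replace $G_t$ by a point mass at an independent draw from $G_t$.

By a variance bound, for some outcome the second matrix in (5) changes by at most $K\nu^{-1/2}$. Since $\bar\tau-i\le Kc$, the first changes by at most $K(\epsilon+\nu^{-1/2})$. Lemma 2 gives (12).

(a) Let $Q$ be finitely supported on $\mathcal S$, and let $G_t$ be the conditional laws of Lemma 9. We establish three estimates.

First, Lemma 9 applied to each entry gives

$$I_\tau=\sum_t\bar\tau(G_t)V_tV_t^\top+o_P(1). \tag{13}$$

Second, write $\operatorname{Ent}$ for differential entropy, so that $c(G)=\operatorname{Ent}\phi_G-\int\operatorname{Ent}\phi_\tau\,G(d\tau)$. Since $|\log\phi_G(x)|\le K(1+x^2)$, martingale variance bounds and Lemma 9 give
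$$\log\frac{\phi_\tau(X)}{\phi_Q(X)}=\sum_t(\operatorname{Ent}\phi_{G_t}-\operatorname{Ent}\phi_{\tau_t})+O_P(\sqrt\nu)=\sum_tc(G_t)+o_P(\nu).$$
The left side is at most $-\log Q\{\tau\}$. This exceeds $L(\tau)+x$ with probability at most $\sum_\tau e^{-L(\tau)-x}\le e^{-x}$. Hence

$$\sum_tc(G_t)\le L(\tau)+o_P(\nu). \tag{14}$$

Third, put $s_t'=E(\psi_t\mid X_1,\ldots,X_t)$ and $J'=\sum_ti(G_t)V_tV_t^\top$. Then $s'_t=-(\log\phi_{G_t})'(X_t)$ and $|s_t'|\le b|X_t|$. A martingale variance bound gives
$$\sum_ts_t'^2V_tV_t^\top=J'+o_P(1).$$
Given $\tau$ and the earlier errors, the mean of $\psi_ts_t'$ is $\chi_t(\tau_t)$, where
$$\chi_t(v)=-\int vx\,(\log\phi_{G_t})'(x)\,\phi_v(x)\,dx .$$
These functions are uniformly bounded and Lipschitz, and $\int\chi_t\,dG_t=i(G_t)$. Another martingale bound and Lemma 9 show that $\sum_t\psi_ts_t'V_tV_t^\top-J'$ tends to zero in $L^1$. Taking conditional expectations given $X$ replaces $\psi_t$ by $s_t$. Since $s_t^2\ge2s_ts_t'-s_t'^2$, we obtain

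$$J\succeq J'-o_P(1)\,\mathrm{Id}. \tag{15}$$

Now (12)–(15) and Lemma 2 yield
$$\Phi(J)\le\Phi(I_\tau)+\Psi(L(\tau)/\nu,\theta)+o_P(1).$$
The three main terms are bounded, so we may take expectations. This is (9) with $g=\Phi(I_\tau)+\Psi(L(\tau)/\nu,\cdot)$, and (10) proves (a).

(b) The upper bound is (a) with $L\equiv h\nu$. For the lower bound we use the soft covering argument of Wyner [24] and Han and Verdú [10].

Fix $0<\epsilon<h$. Choose an inner point $\theta$ and deterministic laws $G_t$, admissible for $h-\epsilon$, whose value in (5) is $\sup_\Theta\Psi(h-\epsilon,\cdot)-o(1)$. Let $Q$ be their product. Under $Q$, the law of large numbers gives
$$J=\sum_t i(G_t)V_tV_t^\top+o_P(1),\qquad I_\tau=\bar I+o_P(1),\quad\text{where }\bar I=\sum_t\bar\tau(G_t)V_tV_t^\top .$$
Also, $\log(\phi_\tau/\phi_Q)(X)$ has mean at most $(h-\epsilon)\nu$ and variance $O(\nu)$. So it exceeds $(h-\epsilon/2)\nu$ with probability $o(1)$.

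Draw $k=\lfloor e^{h\nu}\rfloor$ patterns $\tau^1,\ldots,\tau^k$ independently from $Q$. Split each ratio $\phi_{\tau^j}/\phi_Q$ according to whether it exceeds $e^{(h-\epsilon/2)\nu}$. Bound the small parts by their variance and the large parts by their mean. This gives
$$E\int\Big|\frac1k\sum_j\phi_{\tau^j}-\phi_Q\Big|\le\big(e^{(h-\epsilon/2)\nu}/k\big)^{1/2}+o(1)\to0 .$$
The expectation of $k^{-1}\sum_j|\Phi(I_{\tau^j})-\Phi(\bar I)|$ also tends to zero. Fix an outcome for which both quantities are $o(1)$, and let $\mathcal S$ be the set of patterns drawn.

For every estimator and every parameter value, the average risk over the $\tau^j$ is within $o(1)$ of the risk under $Q$. Theorem 1(c) therefore gives $\rho(\mathcal S)\ge\sup_\Theta\Psi(h-\epsilon,\cdot)-o(1)$. Use (12) and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 4:** (a) Fix a finitely supported prior $Q$ on $\mathcal S$, and put $\Xi=\sum_tr_t^2V_tV_t^\top$. By the law of large numbers given $\tau$,
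$$I_\tau=\sum_t\psi_t^2V_tV_t^\top+o_P(1)=J+\Xi+2\sum_tr_ts_tV_tV_t^\top+o_P(1).$$
Given $X$, each entry of the last sum has mean zero and variance at most $K\|\Sigma\|\,|X|^2/\nu^2$. This is $o_P(1)$ by Lemma 3. Thus $I_\tau=J+\Xi+o_P(1)$.

The variable $\operatorname{tr}\Xi\le K|X|^2/\nu$ is uniformly integrable. So Lemma 2 gives
$$\kappa E\operatorname{tr}\Xi-o(1)\le E\{\Phi(J)-\Phi(I_\tau)\}\le KE\operatorname{tr}\Xi+o(1).$$
Apply Lemma 8 at each pixel, conditionally on the other errors, and use Lemma 1(i). It follows that $E\operatorname{tr}\Xi$ is within constant factors of the Bayes risk $\nu^{-1}E|w(X)-\tau|^2$. By Lemma 7, with $F_Q(\tau)=\nu^{-1}E_\tau|w(X)-\tau|^2$, the supremum of these Bayes risks is $e(\mathcal S)$. Now apply (4).

(b) Suppose that the entropy condition holds. Choose $\delta\to0$ so slowly that $\log\mathcal N(\delta)=o(\nu)$. The uniform prior on a maximal $\delta\sqrt\nu$-separated subset satisfies the hypothesis of Theorem 3 at every $\tau^0\in\mathcal S$. Hence $\rho(\mathcal S)\to0$.

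For the converse we use Fano's inequality [7] in the following form. Suppose that $k$ patterns in $\mathcal S$ have mutual squared distances greater than $8\nu\,e(\mathcal S)$, and lie within squared distance $d^2$ of some pattern. Under the uniform prior on them, Markov's inequality shows that the pattern nearest to $w(X)$ is the true one with probability at least $1/2$. By (11), the mutual information between $\tau$ and $X$ is at most $Kd^2$. Therefore

$$\log k\le K(d^2+1). \tag{16}$$

Suppose that $\rho(\mathcal S)\to0$, so that $e(\mathcal S)\to0$ by (a). Shrink a $\delta\sqrt\nu$-separated subset towards the center of $\mathcal S$ by a fixed factor $\eta\in(0,1)$. For large $\nu$, (16) gives $\log\mathcal N(\delta)\le K(\eta^2\nu+1)$. As $\eta$ is arbitrary, the entropy condition follows.

(c) Round $\alpha$ and $\beta$ to a grid of spacing at most $1/\nu$. By (11) and Pinsker's inequality, this changes all risks by $o(1)$. It leaves at most $K\nu^2|\mathcal C|$ patterns. Theorem 5(a) with $\mathcal A=[a,b]$, together with (12), gives the upper bound.

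For the lower bound we pass from local to global entropy, as in Yang and Barron [25]. Put $\epsilon=e(\mathcal S(\mathcal C))+1/\nu$. We may assume that $\epsilon$ is below a small constant, since otherwise the claim follows from (a).

Let $16\epsilon/(b-a)^2\le\delta\le1$, and define $\eta>0$ by $\eta^2=16\epsilon/\delta$. Consider regions $B\in\mathcal C$ that lie in a Hamming ball of radius $\delta\nu$ and have mutual distances greater than $\delta\nu/2$. The patterns $b-\eta1_B$ satisfy the conditions for (16), with $d^2=16\epsilon\nu$. So there are at most $e^{K\epsilon\nu}$ such regions. Consequently, the part of $\mathcal C$ in any ball of radius $\delta\nu$ is covered by $e^{K\epsilon\nu}$ balls of half that radius.

Start from $\delta=1$. After $O(\log(1/\epsilon))$ halvings the radius is at most $K\epsilon\nu$. A ball of that radius contains at most $\exp\{K\nu\epsilon\log(1/\epsilon)\}$ subsets of $\Omega$. Hence
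$$h\le K\epsilon\log(1/\epsilon).$$
This implies $\epsilon\ge\kappa h^2$, and then $\epsilon\ge\kappa h/(1+\log(1/h))$. Part (a) completes the proof. ∎
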